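# Sequential multi-sensor change-point detection with unknown spatial structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ sensors on a dyadic $d$-dimensional grid reports independent standard normal observations. At a change-point, sources appear at unknown sites and raise the means. Each source has its own profile, which decreases with distance up to a bounded distortion. We ask how much delay is caused by not knowing the number of sources or their profiles.

We give one procedure, costing $O(N)$ operations per time step on average, whose worst-case expected detection delay is within a constant factor of that of the best procedure that knows everything except the sites and the change-point. The constant depends only on $d$ and the distortion. The comparison holds for every average run length $\gamma\ge\max(300,\log N)$, provided the optimal delay is below $\gamma^{1/2}$, and it comes with an explicit formula for the order of that delay. By contrast, a matched filter run in parallel with an unstructured procedure can lose an unbounded factor.

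When the sources share one radial profile and the optimal delay is at most $\exp\sqrt{\log\gamma}$, a second procedure reduces the factor to $1+o(1)$, up to one observation, if $\log\gamma/\log N\to\infty$. No procedure does so if $N\to\infty$ and this ratio has a finite positive limit.

## 1. Introduction

For a single stream of data, the theory begun by Page [19] and Lorden [17] shows that ignorance of the size of a change costs nothing to first order. With many streams there is much more to be ignorant of, including the way in which the change is spread over space.

Xie and Siegmund [22] distinguish two problems. In the *unstructured* problem the affected sensors form an arbitrary subset, and they propose a mixture statistic that soft-thresholds each sensor. In the *structured* problem the change is a superposition of sources with a given profile, and they use a matched filter, following Siegmund and Yakir [20]. In their example a correct profile divides the delay by about three. They ask how much of this gain remains when the number of sources, their shape, their rate of decay or the positions of the sensors are misspecified. They suggest running the two procedures in parallel as a safeguard.

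The unstructured problem has since been studied extensively. Chan [6] found three domains for the optimal delay, using modifications of the procedures in [22] and Mei [18]. Adaptation to sparsity is treated in [7, 10], and fixed sample minimax rates in [15]. These results make no use of geometry.

For structured problems the closest results concern fixed samples. Arias-Castro, Candès and Durand [3] treat one cluster of unknown position and size. Kou and Walther [13] treat many blocks with a common size and height. Bounds for a general class of signals, known to the statistician, are in [1, 2]. None of these determines the optimal delay for an arbitrary list of sources, which may overlap, differ in width and strength, and spread their energy over many scales.

In this paper we determine that delay up to constants, for nonnegative sources that decrease with distance. The benchmark is an *oracle* that is told the number of sources and the exact signal each would produce from each site. It is not told the sites or the change-point. Under the conditions in the abstract, Theorem 2 shows that a single procedure is within a constant factor of the oracle for every list. The procedure applies the soft-thresholding of [22] recursively, from small regions to large ones, with a fixed threshold. Theorem 3 shows that the parallel procedure lacks this property even if its profile is correct. For a common profile, Theorem 4 shows that the loss vanishes to first order when $\log\gamma/\log N\to\infty$, and that it persists when $\gamma$ is a power of $N$.

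Several ingredients come from elsewhere. The recursion is the pruning recursion of CART [5], in the dyadic form of Donoho [9]. Spokoiny [21] combines sums of squares at coarse scales with thresholding at finer ones. The reduction from stopping rules to tests is due to Lai [14]. Section 6 uses inequalities of Kahane [12] and Borell [4], the latter in the manner of Liu, van Handel and Verdú [16].

Section 2 formulates the problem and Section 3 defines the procedure. Section 4 gives its average run length (ARL), its expected detection delay (EDD) and the matching lower bound. Section 5 concerns the parallel procedure and Section 6 first-order optimality. Section 7 contains some discussion.

## 2. Assumptions and formulation

The sensors are indexed by $x\in\mathcal X=\{1,\dots,2^L\}^d$, where $L\ge1$. Put $q=2^d$, so that $N=q^L$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

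The observations $y_{x,t}$, $t=1,2,\dots$, are independent and normal with unit variance. Under $\mathbb P^\infty$ all means are zero. Under $\mathbb P^\kappa_\mu$ the vector $y_t$ has mean zero for $t\le\kappa$ and mean $\mu\in\mathbb R^N$ for $t>\kappa$.

A *model* is a finite list of functions $f_1,\dots,f_M$ on $\mathcal X\times\mathcal X$. Source $m$, placed at site $z$, adds $f_m(x,z)$ to the mean of sensor $x$. Thus
$$\mu=\sum_{m=1}^M f_m(\cdot,z_m),\qquad z_1,\dots,z_M\in\mathcal X.\tag{2.1}$$
The sites are arbitrary and may coincide. Let $\mathcal C$ be the set of vectors (2.1). We assume that there are nonincreasing functions $\alpha_m:[0,\infty)\to[0,\infty)$, with $\alpha_m(0)>0$, and a number $A\ge1$ such that
$$\alpha_m(|x-z|)\le f_m(x,z)\le A\,\alpha_m(|x-z|/A).\tag{2.2}$$

Any nonnegative nonincreasing function of Euclidean distance satisfies (2.2) with $A=\sqrt d$. The condition also allows elliptical sources of bounded eccentricity, and sensors whose true mutual distances differ from the nominal ones by a bounded factor. Sources that affect one sensor each give the unstructured problem.

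For a stopping rule $T$, possibly randomized, put
$$D_\mu(T)=\sup_{\kappa\ge0}\mathbb E^\kappa_\mu\{T-\kappa\mid T>\kappa\},\qquad D(T)=\max_{\mu\in\mathcal C}D_\mu(T).$$
The *oracle delay* of the model is
$$D^*=\inf\{D(T):\mathbb E^\infty T\ge\gamma\}.$$
The rules in this infimum may depend on $f_1,\dots,f_M$. Note that $D^*\ge1$. Throughout, $b=\log\gamma$, and $c,C$ denote positive constants that depend only on $d$ and $A$ unless stated otherwise.

For $0\le j\le L$, divide $\mathcal X$ into $q^j$ cubes of side $\ell_j=2^{L-j}$ and volume $V_j=\ell_j^d$. These are the *cells* of level $j$, and $Q_j(z)$ is the one containing $z$. A cell of level $j<L$ has $q$ *children* at level $j+1$.

## 3. Detection procedure

For a window of length $w$ ending at time $t$, let
$$U=w^{-1/2}(y_{t-w+1}+\dots+y_t).\tag{3.1}$$
For a cell $Q$ put $U_Q=(\#Q)^{-1/2}\sum_{x\in Q}U_x$. If $Q$ has children, put $B_Q=\sum_R U_R^2-U_Q^2$, where $R$ runs over the children. Set $W_Q=0$ at level $L$, and recursively
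$$W_Q=\Big[B_Q-\lambda+\sum_R W_R\Big]^+,\qquad\lambda=5q.\tag{3.2}$$
After division by two, this is the transformation $u\mapsto[u+\log p_0]^+$ of [22] with $p_0=e^{-\lambda/2}$.

Let $\omega_i=\mathbb E^\infty W_Q$ for a cell of level $i$, and define
$$Z_i=\sum_{Q\text{ of level }i}\big(U_Q^2+W_Q-1-\omega_i\big),\qquad 0\le i\le L.$$
Put $b_1=\log[4(L+1)\gamma]$. The *recursive procedure* $T_R$ stops at the first $t$ for which
$$Z_i\ge12\big(b_1+\sqrt{b_1q^i}\big)\tag{3.3}$$
for some level $i$ and some $w\in\{1,2,4,\dots\}$ that divides $t$.

**Remark.** The procedure depends only on the grid and $\gamma$. The constants $\omega_i$ are found in advance by one-dimensional convolutions. One window costs $O(N)$ operations, and at most $2n$ windows are examined by time $n$.

## 4. Properties of the detection procedure

### 4.1. Average run length

**Theorem 1.** *For every $n$, $\mathbb P^\infty\{T_R\le n\}\le n/(2\gamma)$. Consequently $\mathbb E^\infty T_R\ge\gamma$.*

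*Proof.* The $B_Q$ are squared norms of projections of $U$ on mutually orthogonal subspaces. Under $\mathbb P^\infty$ they are independent $\chi^2_{q-1}$ variables, and $U_Q$ is independent of $W_Q$. By induction $\mathbb E^\infty e^{W_Q/4}\le2$, since (3.2) gives
$$\mathbb E^\infty e^{W_Q/4}\le1+e^{-\lambda/4}\,2^{(q-1)/2}\,2^q\le2 .$$
In particular,
$$\omega_i\le3,\qquad \mathbb E^\infty W_Q^2\le32.\tag{4.1}$$

Let $Y=U_Q^2+W_Q$, so that $\mathbb E^\infty e^{Y/4}\le3$. For $0\le s\le1/4$, comparison of power series gives
$$\mathbb E^\infty e^{sY}\le1+s\,\mathbb E^\infty Y+32s^2 .$$
Hence $\mathbb E^\infty e^{sZ_i}\le\exp(32s^2q^i)$. Taking $s=\min\{1/4,(b_1/32q^i)^{1/2}\}$ shows that (3.3) has probability at most $e^{-b_1}$.

A union bound over $2n$ windows and $L+1$ levels proves the first claim. The second follows from $\sum_{n\ge0}(1-n/2\gamma)^+\ge\gamma$. ∎

### 4.2. Expected detection delay

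Define
$$a_{m,j}=V_j\,\alpha_m(\ell_j-1)^2,\qquad e_m(j)=\sum_{k\le j}a_{m,k},\qquad H_m=\sum_{j=0}^L(a_{m,j}/q^j)^{1/2},$$
and $H=\sum_mH_m$. One may think of $e_m(j)$ as the energy of source $m$ that is visible at resolution $j$. The quantity $H$ is of the order of $N^{-1/2}\sum_x\mu(x)$. Put
$$\tau=\min\left\{\frac b{H^2},\ \ \min_{0\le i\le L}\ \min_{i\le j_1,\dots,j_M\le L}\frac{b+\sqrt{bq^i}+\sum_m(j_m-i)}{\sum_me_m(j_m)}\right\},\tag{4.2}$$
where a ratio with zero denominator is infinite.

**Theorem 2.** *Let $\gamma\ge\max(300,\log N)$. For every model satisfying (2.2),*
$$D(T_R)\le C(1+\tau).$$
*If $D^*<\gamma^{1/2}$, then also $D^*\ge c(1+\tau)$, and therefore*
$$D(T_R)\le C\,D^*.$$
*The constants depend only on $d$ and $A$.*

**Remarks.** (i) The numerator in (4.2) has three parts. The term $b$ pays for the ARL, the term $\sqrt{bq^i}$ for pooling the noise of $q^i$ cells, and $j_m-i$ for locating source $m$ inside its cell to resolution $j_m$.

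(ii) Take $M\le q^j$ flat sources, with $\alpha_m=\delta$ on $[0,\ell_j-1]$ and zero beyond. Then (4.2) gives
$$\tau\asymp\frac1{\delta^2V_j}\Big[\frac bM+\log\Big(1+\frac{bq^j}{M^2}\Big)\Big].$$
For $j=L$ this displays the orders of the three domains in [6] and the transitions between them.

(iii) If $\alpha_m(r)=\delta(1+r)^{-d/2}$, every scale carries the same energy. In the plane this is an amplitude inversely proportional to distance. Here $\tau\asymp\delta^{-2}\min\{b/M^2,\ 1+b/(ML)\}$.

The upper bound follows from an inequality that holds for every signal. A *refinement of level $i$* is a set $\mathcal S$ of cells of levels $i,\dots,L-1$ that contains the parent of each of its members of level greater than $i$. Start from the cells of level $i$ and split every member of $\mathcal S$ into its children. Let $\Pi$ be the projection that averages over the cells of the resulting partition.

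**Lemma 4.1.** *Let $\gamma\ge\max(300,\log N)$. For every $\mu\in\mathbb R^N$, every $i$ and every refinement $\mathcal S$ of level $i$,*
$$D_\mu(T_R)\le C\Big(1+\frac{b+\sqrt{bq^i}+\#\mathcal S}{\|\Pi\mu\|^2}\Big).$$

*Proof.* Consider a window of length $w$ after the change, and put $s=\#\mathcal S$ and $E=w\|\Pi\mu\|^2$. By (3.2) and the nonnegativity of $W$,
$$Z_i\ge\|\Pi U\|^2-\lambda s+\sum_{Q\text{ of level }i,\ Q\notin\mathcal S}W_Q-q^i(1+\omega_i).$$
Here $\|\Pi U\|^2$ is $\chi^2$ with $q^i+(q-1)s$ degrees of freedom and noncentrality $E$. The displayed $W_Q$ are independent of it and of each other. Each is a nondecreasing function of independent noncentral $\chi^2$ variables, so it is stochastically at least as large as under $\mathbb P^\infty$.

By (4.1), $Z_i$ therefore stochastically dominates a variable with mean at least $E-(\lambda+3)s$ and variance at most $34q^i+2qs+4E$. The assumption on $\gamma$ gives $b_1\le3b$. By Chebyshev's inequality, (3.3) has probability at least $1/2$ once
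$$E\ge C\big(b+\sqrt{bq^i}+s\big).$$

Let $w$ be the least power of two for which this holds. The examined windows of length $w$ are disjoint, and one begins within $w$ steps of the change. Hence $D_\mu(T_R)\le3w$. ∎

*Proof of the upper bound in Theorem 2.* Given $i$ and $j_1,\dots,j_M$, take $\mathcal S=\{Q_k(z_m):i\le k<j_m,\ m\le M\}$. Then $\#\mathcal S\le\sum_m(j_m-i)$. By (2.2),
$$f_m(\cdot,z_m)\ge F_m:=\max_{k\le j_m}\ \alpha_m(\ell_k-1)\,1_{Q_k(z_m)}.$$
We have $\Pi F_m=F_m$. Also $\|F_m\|^2\ge e_m(j_m)/2$, since a child occupies at most half of its parent. As $\Pi$ preserves order and $F_m\ge0$,
$$\|\Pi\mu\|^2\ge\Big\|\sum_mF_m\Big\|^2\ge\frac12\sum_me_m(j_m).$$
For $i=0$ and $\mathcal S=\varnothing$ we have $\|\Pi\mu\|=N^{-1/2}\sum_x\mu(x)\ge H/2$, by summing the same minorants with $j_m=L$. Now apply Lemma 4.1. ∎

### 4.3. Lower bound for the oracle

Let $\xi$ be standard normal in $\mathbb R^N$ and independent of everything else. The first lemma is essentially from [14].

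**Lemma 4.2.** *If $\mathbb E^\infty T\ge\gamma$ and $n<\gamma$ is a positive integer, there is a function $\psi:\mathbb R^N\to[0,1]$ with*
$$\mathbb E\psi(\xi)\le n/\gamma,\qquad\mathbb E\psi(\sqrt n\mu+\xi)\ge1-\frac{D_\mu(T)}{n+1}\quad\text{for all }\mu.$$

*Proof.* Some $\kappa$ satisfies $\mathbb P^\infty\{T\le\kappa+n\mid T>\kappa\}\le n/\gamma$. Otherwise
$$\mathbb E^\infty T\le n\sum_{k\ge0}\mathbb P^\infty\{T>kn\}<n\sum_{k\ge0}(1-n/\gamma)^k=\gamma.$$
Let $\psi$ be the conditional probability of $T\le\kappa+n$, given $T>\kappa$ and the statistic (3.1) of the next $n$ observations. By sufficiency it does not depend on $\mu$. The second inequality is Markov's. ∎

For a random vector $\nu$ with finitely many values, let $K(\nu)$ be the Kullback–Leibler divergence of the law of $\nu+\xi$ from that of $\xi$. The likelihood ratio is $\Lambda_\nu(u)=\mathbb E\exp(\langle\nu,u\rangle-\|\nu\|^2/2)$. We use the variational inequality
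$$\mathbb E\varphi(\nu+\xi)\le K(\nu)+\log\mathbb Ee^{\varphi(\xi)},\tag{4.3}$$
which is an equality for $\varphi=\log\Lambda_\nu$.

**Lemma 4.3.** *Let $\nu'$ be an independent copy of $\nu$. Then*
$$K(\nu)\le\tfrac12\mathbb E\|\nu\|^2,\qquad K(\nu)\le\mathbb E_\nu\log\mathbb E_{\nu'}e^{\langle\nu,\nu'\rangle}.$$
*For any joint law of $\nu_1,\nu_2$ and $0\le\theta\le1$,*
$$K(\theta\nu_1+(1-\theta)\nu_2)\le\theta K(\nu_1)+(1-\theta)K(\nu_2).\tag{4.4}$$

*Proof.* The first bound is convexity of the divergence under mixing. The second is Jensen's inequality in $\xi$, applied to $\mathbb E\log\Lambda_\nu(\nu+\xi)$. For (4.4), put $\nu=\theta\nu_1+(1-\theta)\nu_2$, use the convexity of $\varphi=\log\Lambda_\nu$, and apply (4.3) to $\nu_1$ and $\nu_2$. ∎

The main estimate is the following.

**Lemma 4.4.** *Let $b\ge1$, and let $\mu$ be given by (2.1) with independent uniform sites. There is $t_0=t_0(d,A)>0$ such that $K(\sqrt{t\tau}\,\mu)\le Ctb$ for $0<t\le t_0$.*

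*Proof.* Multiplying all $f_m$ and $\alpha_m$ by $\sqrt\tau$, we may assume $\tau=1$. Then $H\le\sqrt b$, and
$$\sum_m[e_m(j_m)-(j_m-i)]\le b+\sqrt{bq^i}\qquad\text{whenever }i\le j_m\le L.\tag{4.5}$$
We split each source into a coarse part and a fine part. The coarse parts will have small total energy. The fine parts may have large total energy, but they will rarely overlap with an independent copy.

*Step 1: decomposition by scale.* Assign $(x,z)$ to the least $j$ with $\ell_j-1\le|x-z|/A$. By (2.2) this writes $f_m=\sum_jf_{m,j}$, where
$$0\le f_{m,j}(x,z)\le A\,(a_{m,j}/V_j)^{1/2}\,1\{|x-z|<2A\ell_j\}.$$
Consequently, for $j\le k$,
$$\langle f_{m,j}(\cdot,z),f_{m',k}(\cdot,z')\rangle\le C(a_{m,j}a_{m',k})^{1/2}q^{-(k-j)/2}\,1\{|z-z'|<4A\ell_j\},\tag{4.6}$$
and
$$\sum_xf_m(x,z)\le CH_m\sqrt N,\qquad\sum_zf_m(x,z)\le CH_m\sqrt N.\tag{4.7}$$

*Step 2: the coarse parts.* Let $i_0$ be the least level with $q^{i_0}\ge b$, or $L$ if there is none. Let $k_m$ maximize $e_m(j)-2(j-i_0)$ over $i_0\le j\le L$. Comparison with $j=i_0$ gives $k_m-i_0\le e_m(k_m)/2$. Since $q^{i_0}\le qb$, (4.5) yields
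$$\sum_me_m(k_m)\le Cb.$$

Put $g_m=\sum_{j\le k_m}f_{m,j}$ and $h_m=f_m-g_m$, and write $\mu=g+h$ accordingly. By (4.6), $\|g_m(\cdot,z)\|^2\le Ce_m(k_m)$. By independence and (4.7),
$$\mathbb E\|g\|^2\le\sum_m\mathbb E\|g_m(\cdot,z_m)\|^2+\|\mathbb Eg\|^2\le Cb+CH^2\le Cb.$$
Lemma 4.3 now gives
$$K(\sqrt t\mu)\le Ctb+\tfrac12K(2\sqrt t\,h).\tag{4.8}$$

*Step 3: few fine parts are strong.* Put $a'_{m,j}=a_{m,j}$ for $k_m<j\le L$, and $a'_{m,j}=0$ for all other $j\ge0$. Let $e'_m(j)=\sum_{k\le j}a'_{m,k}$. We claim that
$$\sum_m\big(e^{e'_m(j)/8}-1\big)\le C\sqrt{bq^j},\qquad j\ge0.\tag{4.9}$$

It suffices to consider $i_0<j\le L$, in which case $q^{i_0}\ge b$. For an integer $0\le s\le j-i_0$, apply (4.5) with $i=j-s$ and each $j_m\in\{i,j\}$. This gives
$$\sum_m[e'_m(j)-s]^+\le2\sqrt{bq^{j-s}}.$$
The maximality of $k_m$ implies $e'_m(j)\le2(j-i_0)$. For any $u\in[0,2(j-i_0)]$, the term $s=\lfloor u/2\rfloor$ shows that
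$$e^{u/8}-1\le\sum_{s=0}^{j-i_0}e^{s/4}[u-s]^+.$$
Summing over $m$ proves (4.9), because $e^{1/4}<\sqrt q$.

Next define
$$u_{m,j}=\sum_{k\ge j}(a'_{m,k})^{1/2}q^{-(k-j)/2},\qquad G_m(j)=\sum_{k\le j}u_{m,k}^2.$$
By the Cauchy–Schwarz inequality, $G_m(j)\le C\sum_{r\ge0}p_re'_m(j+r)$, where $p_r$ are the probability weights proportional to $q^{-3r/4}$. Since $\sum_rp_rq^{r/2}<\infty$, Jensen's inequality and (4.9) give, for some $\eta=\eta(d)>0$,
$$\sum_m\big(e^{\eta G_m(j)}-1\big)\le C\sqrt{bq^j}.\tag{4.10}$$

Also $u_{m,k}\le H_mq^{k/2}$, so $G_m(j)\le2H_m^2q^j$. Summing two geometric series, we obtain
$$\sum_m\sum_jq^{-j/2}\min\{G_m(j),1\}\le C\sum_mH_m\le C\sqrt b.\tag{4.11}$$

The function $\Psi(G)=Ge^{\eta G/4}$ satisfies $\Psi(G)^2\le C\min\{G,1\}(e^{\eta G}-1)$. The Cauchy–Schwarz inequality in $m$, with (4.10) and (4.11), therefore gives
$$\sum_jq^{-j}\Big(\sum_m\Psi(G_m(j))\Big)^2\le Cb.\tag{4.12}$$
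This bound does not grow with the number of levels.

*Step 4: overlaps.* Let $Y_{mm'}(z,z')=4t\langle h_m(\cdot,z),h_{m'}(\cdot,z')\rangle$. In the second bound of Lemma 4.3, the inner expectation factorizes over $m'$. Apply Jensen's inequality to each of the resulting logarithms, and then factorize over $m$. With $z,z'$ independent and uniform, this gives
$$K(2\sqrt t\,h)\le\sum_{m'}\log\mathbb E_{z'}\prod_m\mathbb E_ze^{Y_{mm'}(z,z')}\le\sum_{m,m'}\max_{z'}\mathbb E_z\big(e^{Y_{mm'}(z,z')}-1\big).$$

Fix $z'$, and let $J$ be the greatest level with $|z-z'|<4A\ell_J$. Then $\mathbb P\{J=j\}\le Cq^{-j}$. By (4.6),
$$Y_{mm'}\le Ct\sum_{j\le J}u_{m,j}u_{m',j}\le Ct\,[G_m(J)G_{m'}(J)]^{1/2}.$$
For $t\le t_0$ this is at most $\eta[G_m(J)+G_{m'}(J)]/4$. By (4.7), $\mathbb E_zY_{mm'}\le CtH_mH_{m'}$.

Using $e^Y-1\le Y+Y^2e^Y$ for $Y\ge0$, and then (4.12), we find
$$K(2\sqrt t\,h)\le CtH^2+Ct^2\sum_jq^{-j}\Big(\sum_m\Psi(G_m(j))\Big)^2\le Ctb.$$
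Together with (4.8), this proves the lemma. ∎

*Proof of the lower bound in Theorem 2.* Let $T$ have ARL at least $\gamma$ and $D(T)<\gamma^{1/2}$. Put $n=\lfloor2D(T)\rfloor$. Lemma 4.2 gives a test of level at most $2\gamma^{-1/2}$ and power at least $1/2$ throughout $\sqrt n\,\mathcal C$. By data processing,
$$K(\sqrt n\mu)\ge\tfrac12\log(\gamma^{1/2}/2)-\log2\ge b/16.$$Lemma 4.4 forces $n\ge c\tau$. Since $D(T)\ge1$, the result follows. ∎

## 5. Comparison with the parallel procedure

Suppose all sources have the same signal $f$. A *parallel procedure* stops at the first $t$ such that, for some $w\le t$ in a prescribed set of window lengths, either
$$U\in\mathcal A_w\qquad\text{or}\qquad\max_z\frac{\langle f(\cdot,z),U\rangle}{\|f(\cdot,z)\|}\ge h.$$
Here $h$ is a threshold and each $\mathcal A_w$ is invariant under permutations of the sensors. The first component can be any combination of the mixture rules in [22]. The second is a matched filter with the correct profile.

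**Theorem 3.** *Let $\gamma=N^2$ and $N\to\infty$. There are models of identical sources, with $A=1$, for which $D(T_R)=O(\log\log N)$, while every parallel procedure with ARL at least $\gamma$ has $D(T)\ge(2-o(1))\log N$.*

*Proof.* Put $n=\lceil b\rceil$, $j=\lfloor L/2\rfloor$, $V=(2\ell_j-1)^d$ and $M=\lfloor(N/V)^{1/2}\rfloor$. Let
$$f(x,z)=\delta\,1\{|x-z|\le\ell_j-1\},\qquad\delta^2=\frac b{10nV}.$$
Then $e_m(j)\ge c$ and $M\asymp q^{j/2}$. Taking $j_m=j$ and $i=j-\lceil\log_qb\rceil$ in (4.2) gives $\tau\le C\log b$. This proves the first claim.

Place the sources in disjoint cubes inside the grid, and take $\kappa=0$. Applying a parallel procedure afresh to successive blocks of length $n$ shows that $\mathbb E^\infty T\le n/\mathbb P^\infty\{T\le n\}$. Hence $\mathbb P^\infty\{T\le n\}\le n/\gamma$.

The probability that the first component signals by time $n$ is unchanged if $\mu$ is permuted at random. The likelihood ratio of the permuted model has null second moment $\mathbb Ee^{n\delta^2X}$, where $X$ is the overlap of two random sets of $MV$ sensors. By Hoeffding's comparison with sampling with replacement [11], this is at most
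$$\exp\{(MV)^2N^{-1}(e^{n\delta^2}-1)\}\le\gamma^{1/5}.$$
The probability of a signal is therefore at most $(n\gamma^{-4/5})^{1/2}\to0$.

If the second component has a window of length at most $n$, then $1-\Phi(h)\le n/\gamma$, so $h\ge(1-o(1))\sqrt{2b}$. Up to time $n$ it examines at most $Nn^2$ normal variables, each with unit variance and mean at most $\delta\sqrt{nV}=\sqrt{b/10}$. For large $N$ it signals with probability at most $Nn^2e^{-0.6b}\to0$. Thus $T>n$ with probability tending to one. ∎

## 6. First-order optimality for a common profile

We now consider the structured model of [22] with a decreasing radial profile:
$$f_m(x,z)=r_m\,\alpha(\|x-z\|).\tag{6.1}$$
The number $M$, the strengths $r_m>0$ and the nonincreasing function $\alpha\ge0$, with $\alpha(0)>0$, are all unknown. The dimension $d$ is fixed.

**Theorem 4.** *(i) If $\log\gamma/\log N\to\infty$, there are rules $T$, depending only on the grid and $\gamma$, with ARL at least $\gamma$ and*
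$$D(T)\le(1+o(1))(D^*+1)$$
*uniformly over all models (6.1) with $D^*\le e^{\sqrt b}$.*

*(ii) If $N\to\infty$ and $\log\gamma/\log N\to\beta\in(0,\infty)$, there is $c=c(d,\beta)>0$ with the following property. For large $N$, every rule with ARL at least $\gamma$ satisfies*
$$D(T)\ge(1+c)(D^*+1)$$
*for some model (6.1) with $M=1$ and $D^*\le b^2$.*

For (i) we show that, at any fixed accuracy, polynomially many models can stand in for all the others.

### 6.1. Comparison of models

For a finite set $\mathcal C\subset[0,\infty)^N$, let $K(\mathcal C)$ be the minimum of $K(\nu)$ over random elements $\nu$ of $\mathcal C$. We use four facts.

**(F1)** Let $\varphi_{\mathcal C}=\log\Lambda_\nu$ for a minimizer $\nu$. Differentiating the divergence toward the point mass at $\mu$, as in [8], gives
$$\mathbb E\varphi_{\mathcal C}(\mu+\xi)\ge K(\mathcal C)\qquad\text{for every }\mu\in\mathcal C.$$
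This function is nondecreasing in each coordinate, and $\mathbb Ee^{\varphi_{\mathcal C}(\xi)}=1$.

**(F2)** By (4.4), $K(s\mathcal C)\ge sK(\mathcal C)$ for $s\ge1$.

**(F3)** Let $\nu$ be defined on a finite probability space with weights $\pi_v$. Then $K(\nu)=\mathbb E\Lambda\log\Lambda$, where $\Lambda=\sum_v\pi_v\exp(X_v-\mathbb EX_v^2/2)$ and $X$ is centered Gaussian with covariance the Gram matrix $\langle\nu_v,\nu_{v'}\rangle$.

Kahane's inequality [12] states that the expectation of a convex function of $\Lambda$, of at most polynomial growth, is nondecreasing under an entrywise increase of the covariance. By conditional Jensen, it is also nondecreasing under addition of a positive semidefinite matrix. Thus $K$ is monotone in both orders.

In particular, $0\le\nu\le\tilde\nu$ implies $K(\nu)\le K(\tilde\nu)$, and $K(B\nu)\le K(\|B\|\nu)$ for any matrix $B$. For nonnegative random vectors with any joint law,
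$$K(\nu_1+\dots+\nu_k)\ge K(\nu_1\oplus\dots\oplus\nu_k)\ge\sum_iK(\nu_i).\tag{6.2}$$
The last step holds because the null law is a product.

**(F4)** Write $\|Y\|_p=(\mathbb EY^p)^{1/p}$, with $\|Y\|_0=\exp\mathbb E\log Y$. Let $p'<p<1$ and $\varrho=[(1-p)/(1-p')]^{1/2}$. For $F\ge0$ put $\tilde F(u)=\mathbb EF(\varrho u+\sqrt{1-\varrho^2}\,\xi)$. Then $\mathbb E\tilde F(\xi)=\mathbb EF(\xi)$. Borell's reverse hypercontractive inequality [4], applied to $F(\mu+\cdot)$, states that
$$\|\tilde F(\mu/\varrho+\xi)\|_{p'}\ge\|F(\mu+\xi)\|_p.$$
Taking $p'=0$ and using (4.3), we get, for $0<p<1$ and $\mathbb EF(\xi)\le1$,
$$K\big((1-p)^{-1/2}\mathcal C\big)\ge\min_{\mu\in\mathcal C}\log\|F(\mu+\xi)\|_p.\tag{6.3}$$

Call $\mathcal C'$ an *$\varepsilon$-minorant* of $\mathcal C$ if

- (a) every element of $\mathcal C$ dominates some element of $\mathcal C'$ coordinatewise;
- (b) $K(t\mathcal C)\le K((1+\varepsilon)t\mathcal C')$ for all $t>0$.

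This relation composes, with the factors $1+\varepsilon$ multiplying.

**Lemma 6.1.** *For each $\varepsilon>0$ there is a family $\mathcal F$ of at most $N^{C(d,\varepsilon)}$ classes of the form (6.1) such that every class of that form has an $\varepsilon$-minorant which is a positive multiple of a member of $\mathcal F$.*

*Proof.* By scaling assume $\alpha(0)=1$ and $\sum r_m=1$. Fix a small $\delta>0$. We make four reductions, each giving a minorant whose error tends to zero with $\delta$. In each step a prime denotes the reduced model. Let $P$ be the projection on constant vectors.

*Step 1: values of the profile.* Round $\alpha$ down to a power of $1+\delta$, and replace values below $\delta/N$ by zero. Every coordinate of $P\mu'$ is at least $1/N$. Hence, for the same sites,
$$\mu'\le\mu\le(1+\delta)(I+\delta P)\mu'.$$
This gives (a), and (F3) gives (b) with the factor $(1+\delta)^2$.

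*Step 2: radii.* On the grid write $\alpha(r)=\sum_R\zeta_R1\{r\le R\}$, where $\zeta_R\ge0$ and $R$ runs over the distances between sites. Let $n(R)$ count the points of $\mathbb Z^d$ within distance $R$ of the origin. Replace each $R$ by the least distance $R_-$ with the same value of $\lfloor\log_{1+\delta}n(\cdot)\rfloor$. Then $\mu'\le\mu$, and no new nonzero values of the profile are created. The difference $\mu-\mu'$ is a superposition of shells, each with at most $\delta n(R)$ points.

Let $j(R)$ be the least level with $\sqrt d(\ell_j-1)\le R$. The ball of radius $R$ about $z$ contains $Q_{j(R)}(z)$, and $R<2\sqrt d\,\ell_{j(R)}$. For two radii let $j$ be the smaller and $k$ the larger of their levels. Then:

- shells about $z$ and $z'$ share at most $C\delta V_k\,1\{\|z-z'\|<4\sqrt d\,\ell_j\}$ sensors;
- balls about $z$ and $z'$ share at least $V_k\,1\{Q_j(z)=Q_j(z')\}$ sensors.

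Let $\Gamma_j$ be the zero–one matrix recording which pairs of cells of level $j$ are at distance less than $4\sqrt d\,\ell_j$. It is symmetric, with unit diagonal and bounded row sums. Hence $\Gamma_j\le\Gamma_j^2$ entrywise, and $0\preceq\Gamma_j^2\preceq CI$ in the semidefinite order.

Let $\rho$ and $\rho_0$ be the Gram kernels, indexed by pairs of sites, of $\alpha$ and $\alpha-\alpha'$. Summing over pairs of radii gives weights $v_j\ge0$ such that
$$\rho_0\le C\delta\sum_jv_j\Gamma_j^2(Q_j(z),Q_j(z'))\preceq C'\delta\sum_jv_j1\{Q_j(z)=Q_j(z')\}\le C'\delta\rho.$$
All four kernels are positive semidefinite. Both orders are preserved on passing from a kernel $\rho$ to the kernel $\sum_{m,m'}r_mr_{m'}\rho(z_m,z'_{m'})$ on configurations.

Put $\theta=(C'\delta)^{1/2}<1$. By (F3), $K(t(\mu-\mu')/\theta)\le K(t\mu)$ for every joint law of the sites. By (4.4),
$$K(t\mu)\le(1-\theta)K\big(t\mu'/(1-\theta)\big)+\theta K(t\mu).$$
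This gives (b) with the factor $(1-\theta)^{-1}$.

*Step 3: strengths.* Put $s=\delta/(4N^2)$. Let the sources with $r_m<s$ have total strength $r$. Replace them by $n=(\lfloor r/s\rfloor-N)^+$ sources of strength $s$. Rounding their total at each site down to a multiple of $s$ proves (a).

Conversely, given a placement of the new sources, the old ones can be placed so as to give at least the same total at each site. Indeed, filling the sites in turn wastes less than $s$ at each. The total excess is $r-ns\le2Ns$, and the new list has total strength at least $1/2$. Thus
$$\mu\le\mu'+2Ns\le(I+\delta P)\mu',$$
and (F3) gives (b).

There are now at most $1/s$ sources, with strengths in $[s,1]$. Round these down to the form $s(1+\delta)^k$, at the cost of another factor $1+\delta$.

*Step 4: numbers of sources.* Order the strengths as $r_1\ge r_2\ge\cdots$, with $r_m=0$ for $m>M$. Put $k=\lceil1/\delta\rceil$ and define $n_1=1$, $n_{l+1}=n_l+1+\lfloor n_l/k\rfloor$. Let $m^+$ be the least $n_l\ge m$, and set $r'_m=r_{m^+}$. Then (a) holds.

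Write $\mathcal C=\mathcal C_1+\mathcal C_2$, where $\mathcal C_2$ comes from the sources whose indices are multiples of $k+1$, and $\mathcal C_1$ from the rest. The $m$th of the rest has index $m+\lfloor(m-1)/k\rfloor\ge m^+$, so $K(t\mathcal C_1)\le K(t\mathcal C')$. Moreover, the rest split into $k$ lists, each of which dominates the list of $\mathcal C_2$ term by term. By (6.2),
$$K(t\mathcal C_2)\le K(t\mathcal C_1)/k.$$

Let $p=k^{-1/2}$ and $\varphi=\varphi_{t\mathcal C}$, and let $\nu_2$ attain $K(t\mathcal C_2)$. For every $\mu_1\in t\mathcal C_1$, (F1) and (4.3) give
$$pK(t\mathcal C)\le p\,\mathbb E\varphi(\mu_1+\nu_2+\xi)\le K(t\mathcal C_2)+\log\mathbb Ee^{p\varphi(\mu_1+\xi)}.$$
Applying (6.3) to $e^\varphi$, and then (F2), we obtain
$$K(t\mathcal C)\le K\big((1-p)^{-1/2}t\mathcal C_1\big)+pK(t\mathcal C_1)\le K\big((1+p)(1-p)^{-1/2}t\mathcal C'\big).$$
This is (b).

*Counting.* The final profile is a monotone map between two fixed ordered sets, of radii and of values, each of size at most $C(d,\delta)\log N$. The same holds for the final list of strengths, since $n_{l+1}\ge(1+1/k)n_l$. There are at most $2^{u+v}$ nonincreasing maps between ordered sets of sizes $u$ and $v$. Choosing $\delta$ small completes the proof. ∎

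### 6.2. Proof of Theorem 4(i)

Fix $0<\varepsilon<1/2$. For $\mathcal C'\in\mathcal F$, the function $t\mapsto K(t\mathcal C')$ increases continuously from zero to infinity. Rescale each member so that $K(\mathcal C')=(1+2\varepsilon)b$.

Apply (F4) to $\exp\varphi_{\mathcal C'}$, with $p=0$ and $p'=-\varepsilon$. This produces a coordinatewise nondecreasing function $F_{\mathcal C'}$ with null expectation one. By (F1) and Markov's inequality,
$$\mathbb P\{\log F_{\mathcal C'}(\nu+\xi)<(1+\varepsilon)b\}\le e^{-\varepsilon^2b}\tag{6.4}$$
whenever $\nu$ dominates an element of $(1+\varepsilon)^{1/2}\mathcal C'$.

Let $T$ stop as soon as $\log F_{\mathcal C'}(U)\ge(1+\varepsilon)b$ for some $\mathcal C'\in\mathcal F$ and some window of length at most $e^{2\sqrt b}$. Since $\log N=o(b)$, eventually
$$\mathbb P^\infty\{T\le n\}\le n\,e^{2\sqrt b}N^{C(d,\varepsilon)}\gamma^{-1-\varepsilon}\le n/(2\gamma).$$
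The ARL is then at least $\gamma$.

Consider a model with $D^*\le e^{\sqrt b}$. Apply Lemma 4.2, with $n=\lfloor(1+\varepsilon)D^*\rfloor$, to an oracle rule whose delay is at most $(1+\varepsilon/2)D^*$. The resulting test has power at least $\varepsilon/4$ throughout $\sqrt n\,\mathcal C$. Since $\psi^\varepsilon\ge\psi$, (6.3) with $F=\gamma\psi/n$ and $p=\varepsilon$ gives, for large $b$,
$$K\Big(\sqrt{n/(1-\varepsilon)}\;\mathcal C\Big)\ge b-\log n-\varepsilon^{-1}\log(4/\varepsilon)\ge(1-\varepsilon)b.$$
By (F2), $K(t\mathcal C)\ge(1+3\varepsilon)b$ for $t=(1+3\varepsilon)(1-\varepsilon)^{-3/2}\sqrt n$.

Let $s\mathcal C'$ be the minorant given by Lemma 6.1. By (b), $K((1+\varepsilon)ts\mathcal C')>K(\mathcal C')$, so $(1+\varepsilon)ts>1$. By (a), inequality (6.4) therefore applies to every post-change window of length $w=\lceil(1+\varepsilon)^3t^2\rceil$. This length is permitted when $b$ is large. Considering disjoint windows gives
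$$D(T)\le\frac w{1-e^{-\varepsilon^2b}}\le(1+C\varepsilon)(D^*+1)$$
eventually, uniformly in the model. Let $\varepsilon$ tend to zero sufficiently slowly. ∎

### 6.3. Proof of Theorem 4(ii)

We use a source with a strong center and a faint halo whose radii are unknown. Fix a large integer $s$. Divide $\{0,\dots,L-1\}$ into $J=\lfloor L/s\rfloor$ blocks of $s$ consecutive integers, discarding any remainder. Choose $k_i$ uniformly from block $i$, independently, and put
$$g_z(x)=\sum_{i\le J}q^{-k_i/2}\,1\{0<\|x-z\|\le2^{k_i}\}.$$
Each punctured ball contains between $cq^{k_i}$ and $Cq^{k_i}$ sensors. Hence $g_z\le4$ and $\|g_z\|^2\ge2\theta$, where $\theta=c_1J$ and $c_1=c_1(d)>0$.

Let $g'$ be built from an independent choice $(k'_i)$, and put $v(k)=\sum_iq^{-|k-k_i|/2}$. Then $v\le C$ and $\sum_kv(k)\le CJ$. For any two sites, $\langle g_z,g'_{z'}\rangle\le C\sum_iv(k'_i)$. Averaging over $(k'_i)$ gives
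$$\mathbb E'\exp\langle g_z,g'_{z'}\rangle\le e^{CJ/s}\le e^{\theta/8}\tag{6.5}$$
if $s$ is large enough. Take $s=s(d,\beta)$ so large that also $\theta\le b$ for large $N$. Note that $\theta\asymp b\asymp\log N$.

Set $n=\lfloor b^2\rfloor$ and $\sigma^2=2(b+\log N)-\theta$. Let the signal from site $z$ be
$$\mu_z=n^{-1/2}(\sigma1_{\{z\}}+g_z).$$
For large $N$, every choice of $(k_i)$ gives a model (6.1).

*The oracle.* We have $n\|\mu_z\|^2\ge2\log(N\gamma)+\theta$. Use windows of length $w=\lceil(1-c_2)n\rceil$, and stop when
$$\max_z\frac{\langle\mu_z,U\rangle}{\|\mu_z\|}\ge\sqrt{2\log(2N\gamma)}.$$
A union bound shows that the ARL is at least $\gamma$. If $c_2=c_2(d,\beta)>0$ is small, each post-change window signals with probability tending to one. Thus $D^*\le(1-c_2+o(1))n$, uniformly in $(k_i)$.

*An arbitrary rule.* Let $z$ also be uniform, and let $\Lambda$ be the likelihood ratio of the resulting mixture for $U=\sqrt n\mu_z+\xi$. Condition on the true site and radii.

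The terms of $\Lambda$ with the correct site contribute
$$N^{-1}\exp(\sigma^2/2+\sigma\xi_z)\,\Lambda_0=\exp(b-\theta/2+\sigma\xi_z)\,\Lambda_0,$$
where $\mathbb E\Lambda_0\le e^{\theta/8}$ by (6.5). The other terms have total expectation at most $\exp(8\sigma+\theta/8)$. Since $\sigma=o(\theta)$ and $\theta\le b$, it follows that $\mathbb P\{\Lambda>e^{b-\theta/4}\}\to0$.

A test of level $n/\gamma$ therefore has average power at most $o(1)+ne^{-\theta/4}=o(1)$. By Lemma 4.2, every rule with ARL at least $\gamma$ has $D(T)\ge(1-o(1))n$ for some choice of $(k_i)$. Comparison with the oracle completes the proof. ∎

## 7. Discussion

For nonnegative sources that decrease with distance, and in the range of Theorem 2, the gain from spatial structure can be obtained up to a constant factor without specifying that structure. This covers the four uncertainties listed in [22]: the number of sources, the shape of their profiles, their rate of decay and, up to bounded distortion, the positions of the sensors. Theorem 4(ii) shows that the constant cannot in general be replaced by $1+o(1)$.

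We have not optimized the constants or studied the procedure numerically. The thresholds (3.3) are conservative, and in an application they should be calibrated by simulation. The rule in Theorem 4(i) uses least favorable distributions of the sites, and we do not claim that it can be computed efficiently.

Three questions remain open. One is the exact value of the unavoidable factor when $\gamma$ is a power of $N$. Another is whether Theorem 2 extends to very elongated sources, for which cubes are the wrong cells. The third concerns sources of both signs. They can cancel, and the total signal $H$, which controls the sum over scales in (4.11), can then no longer be detected by averaging the sensors.

## References

[1] Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

[2] Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Ann. Statist.* **38** 3063–3092.

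[3] Arias-Castro, E., Candès, E. J. and Durand, A. (2011). Detection of an anomalous cluster in a network. *Ann. Statist.* **39** 278–304.

[4] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

[5] Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth, Belmont, CA.

[6] Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* **45** 2736–2763.

[7] Chen, Y., Wang, T. and Samworth, R. J. (2022). High-dimensional, multiscale online changepoint detection. *J. R. Stat. Soc. Ser. B* **84** 234–266.

[8] Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

[9] Donoho, D. L. (1997). CART and best-ortho-basis: A connection. *Ann. Statist.* **25** 1870–1911.

[10] Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.

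[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[12] Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* **9** 105–150.

[13] Kou, J. and Walther, G. (2022). Large-scale inference with block structure. *Ann. Statist.* **50** 1541–1572.

[14] Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* **44** 2917–2929.

[15] Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* **49** 1081–1112.

[16] Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* **2** 103–163.

[17] Lorden, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* **42** 1897–1908.

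[18] Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* **97** 419–433.

[19] Page, E. S. (1954). Continuous inspection schemes. *Biometrika* **41** 100–115.

[20] Siegmund, D. and Yakir, B. (2008). Detecting the emergence of a signal in a noisy image. *Stat. Interface* **1** 3–12.

[21] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

[22] Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* **41** 670–692.
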